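# Hardness of multicategory large-margin classification under small label noise: statistical query and cryptographic lower bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Large-margin classifiers can be made robust by truncating the loss, and adaptive weighting has been proposed as a tractable substitute. For two classes, weighting is known to succeed. If the Bayes rule is linear with a margin, and each label is wrong with conditional probability at most $\eta<1/2$, then error $\eta+\epsilon$ is attainable in polynomial time. We show that this fails when the number $k$ of classes is large. For every fixed $\eta>0$, no statistical query algorithm whose complexity is polynomial in $k$, the dimension and the inverse margin can always beat random guessing by an inverse-polynomial amount. The same holds for $\eta=(\ln k)^5/k$, whereas one convex fit beats random guessing when $\eta\le(1-\epsilon)/k$. Under a subexponential learning-with-errors assumption, these lower bounds extend to all polynomial-time algorithms, with a possibly larger power of $\ln k$. We also show that, for fixed $k$, statistical query algorithms with a given polynomial exponent have worst-case accuracy $O\{1/(k\eta)\}$.

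**Keywords:** Angle-based Classification; Computational Lower Bound; Massart Noise; Multiclass Classification; Robustness; Weighted Learning

## 1. Introduction

Many classification problems have a large number of classes and some incorrect training labels. Convex large-margin methods such as the support vector machine (SVM) are easy to compute, but their losses are unbounded, so a few mislabeled points can have a large effect. Wu and Liu [23] obtained robustness by truncating the hinge loss, at the price of non-convex optimization. They later proposed to imitate truncation by weighted convex problems [24].

Fu, Zhang and Liu [14] developed this idea in the angle-based framework of [25]. They introduced a one-step method with weights such as $1/(1+|u|)$, where $u$ is a fitted margin. They also introduced an iterative method, and related its fixed points to local solutions of the truncated problem. Their work raises a basic question: can an efficient multicategory method be as robust as the global minimizer of the truncated loss?

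We study this question under bounded, or Massart, label noise [17]. The Bayes rule is linear with a margin, and each label is wrong with probability at most $\eta$. Both that probability and the wrong label may depend on the covariates. The truncated hinge loss then gives error $\eta+\epsilon$ for any number $k$ of classes. For $k=2$, Diakonikolas, Gouleakis and Tzamos [5] attained the same error in polynomial time. They thereby answered a long-standing question, whether 1% noise permits 49% error. The more efficient methods in [4, 12] use inverse-margin weights of the same form as those in [14].

For more classes, guarantees are available under restrictions on the covariate distribution [1, 6, 8]. The closest lower bounds are those of Diakonikolas, Ma, Ren and Tzamos [11] for class-conditional noise. They showed that efficient statistical query algorithms cannot attain the Bayes error with three classes, and that for some noise matrices they cannot beat random guessing. In their constructions, the error that cannot be improved equals the flip rate of one of the classes. Their random-guessing result therefore needs a class whose labels are almost uniformly random. Neither these results nor the binary lower bounds in [7, 9, 19] exclude error $\eta+\epsilon$.

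We show that a very small noise rate can destroy all efficiently accessible information about the label.

1. For any fixed $\eta>0$, no statistical query algorithm of polynomial complexity always beats random guessing by an inverse-polynomial amount. This holds with dimension and inverse margin at most $k^3$. It also holds when $k$ is only polylogarithmic in the dimension.
2. The conclusion persists at $\eta=(\ln k)^5/k$, with dimension and inverse margin quasi-polynomial in $k$. A simple convex method beats random guessing below $1/k$, so this locates the threshold up to a polylogarithmic factor.
3. Under a subexponential learning-with-errors (LWE) assumption, both conclusions hold for all polynomial-time algorithms, with a possibly larger power of $\ln k$.
4. For fixed $k$, a statistical query algorithm with a given polynomial exponent can guarantee accuracy only $O\{1/(k\eta)\}$.

The proofs use several known ideas. Hidden-direction distributions come from [10], and periodic class distributions that overlap only in the tails come from [7, 19]. Their simulation from LWE samples follows [3, 9, 15, 21]. The new ingredient is a random stack of classes with hidden ranks. It makes the label uniform, while the uncertainty about any one class contributes only about $1/k$ to the conditional noise.

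Section 2 gives the model and treats noise rates below $1/k$. Section 3 states the lower bounds and their consequences for weighted learning. Section 4 constructs the hard distributions, and Section 5 discusses what remains open. All proofs are in the Appendix.

## 2. Multicategory large-margin classification with noisy labels

### 2.1. The angle-based model

Let $\mathbf W_1,\dots,\mathbf W_k\in\mathbb R^{k-1}$ be the unit vertices of a regular simplex centered at the origin. Thus $\sum_j\mathbf W_j=\mathbf 0$, and $\langle\mathbf W_i,\mathbf W_j\rangle=-1/(k-1)$ for $i\ne j$. A linear angle-based classifier $\mathbf f(\mathbf x)=B\mathbf x$ predicts the class maximizing $\langle B\mathbf x,\mathbf W_j\rangle$. Its relative margin is

$$g(B\mathbf x,y)=\min_{j\ne y}\langle B\mathbf x,\mathbf W_y-\mathbf W_j\rangle .$$

For $N\ge1$ and $0<\eta<1/2$, let $\mathcal P(k,N,\eta)$ consist of the following distributions of $(\mathbf X,Y)$. The vector $\mathbf X$ lies in the unit ball of $\mathbb R^p$ for some $p\le N$. There are a matrix $B^*$ with $\|B^*\|_F\le1$ and a rule $c$ such that, almost surely,

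$$g\{B^*\mathbf X,c(\mathbf X)\}\ge1/N,\qquad \Pr\{Y\ne c(\mathbf X)\mid\mathbf X\}\le\eta. \tag{1}$$

In particular, $c$ is the Bayes rule. The accuracy of a possibly randomized classifier $h$ is $\Pr\{h(\mathbf X)=Y\}$. Random guessing has accuracy $1/k$.

This problem is statistically easy. Consider the truncated hinge loss $\min[1,\{1-g(B\mathbf x,y)\}_+]$, a case of loss (6) in [14]. It dominates the misclassification loss, is 2-Lipschitz in $B$, and has expectation at most $\eta$ at $NB^*$. By the usual covering argument, its empirical minimizer over $\|B\|_F\le N$ has error at most $\eta+\epsilon$ with high probability, given $O\{kp\,\epsilon^{-2}\ln(2N/\epsilon)\}$ observations.

### 2.2. Models of computation

An algorithm knows $k$, $p$, $N$ and $\eta$, and may output any classifier. It *guarantees accuracy* $a$ if its expected accuracy is at least $a$ for every distribution in $\mathcal P(k,N,\eta)$.

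A *statistical query* (SQ) algorithm [16] adaptively chooses functions $\psi(\mathbf x,y)\in[-1,1]$. For each, it receives a value within a tolerance of $\mathrm E\psi(\mathbf X,Y)$, and its guarantee must hold for all such answers. Its *complexity* is at most $R$ if it makes at most $R$ queries, each with tolerance at least $1/R$. Its other computations are unrestricted. Standard methods of stochastic convex optimization have SQ implementations [13].

To treat all algorithms, we use a form of the LWE assumption [20].

**Assumption 1.** There is $\beta\in(1/2,1)$ such that the following holds for all large $\nu$. Let $\mathbf v$ be uniform on $\{\pm1\}^\nu$. No algorithm running in time $2^{\nu^\beta}$, even one depending on $\nu$, distinguishes with advantage $2^{-\nu^\beta}$ between

- independent pairs $(\mathbf t,\langle\mathbf t,\mathbf v\rangle+e \bmod 1)$, with $\mathbf t$ uniform on $[0,1)^\nu$ and $e$ an independent centered normal variable of standard deviation $\nu^{-4}$, and
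- independent uniform pairs in $[0,1)^\nu\times[0,1)$.

See [9, 15, 18] for reductions from standard LWE to versions with binary secrets and continuous samples. We use only the statement above. Algorithms may use real arithmetic and sample exactly from univariate uniform, normal and discrete normal distributions.

### 2.3. Noise rates below $1/k$

Given $n$ observations, put $\widehat G=n^{-1}\sum_i\mathbf W_{y_i}\mathbf x_i^\top$ and $\widehat B=\widehat G/\|\widehat G\|_F$, with $\widehat B=0$ if $\widehat G=0$. This matrix minimizes the angle-based version of the linear loss of [22] over the unit ball. The following elementary bound is our benchmark.

**Proposition 1.** *Let $\eta<1/k$ and $n\ge64N^2/(1-k\eta)^2$. Predicting class $j$ with probability $(1+\langle\widehat B\mathbf x,\mathbf W_j\rangle)/k$ guarantees accuracy*

$$\frac1k+\frac{1-k\eta}{4kN}.$$

*An SQ algorithm of complexity polynomial in $k$, $N$ and $1/(1-k\eta)$ has the same guarantee.*

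## 3. Limits of efficient robust learning

### 3.1. A growing number of classes

The bounds depend on an integer $\nu$ that controls the hardness. For $2\nu^4\le k\le e^{\nu/100}$ and $0<\eta<1/2$, define

$$\eta_0=\max(\eta,\nu^4/k),\qquad N=k^2\exp\left\{\sqrt{\nu\ln(\nu/\eta_0)}\,(\ln\nu)^3\right\}, \tag{2}$$

$$q=\begin{cases}1/k&\text{if }\eta\ge\nu^4/k,\\ (1+k\eta/\nu^4)^{-1}&\text{otherwise.}\end{cases} \tag{3}$$

**Theorem 1.** *There is an absolute constant $\nu_0$ with the following property. Let $\nu\ge\nu_0$, $2\nu^4\le k\le e^{\nu/100}$ and $0<\eta<1/2$, and define $N$ and $q$ by (2) and (3). Then no SQ algorithm of complexity at most $e^{\nu/100}$ guarantees accuracy $q+e^{-\nu/100}$ on $\mathcal P(k,N,\eta)$.*

**Theorem 2.** *Suppose Assumption 1 holds. Let $k$ and $\eta$ depend on $\nu$, satisfy the conditions of Theorem 1, and be such that $\ln N=o(\nu^\beta)$. For every constant $A>0$ and all large $\nu$, no algorithm that trains and predicts in time $N^A$ guarantees accuracy $q+N^{-A}$ on $\mathcal P(k,N,\eta)$.*

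Call an algorithm a *weak learner* if it guarantees accuracy $1/k+(kN)^{-A}$ for some constant $A$. Below, "polynomial" means polynomial in $k$ and $N$.

**Corollary 1.** *In each of the following regimes there is no SQ weak learner of polynomial complexity. Under Assumption 1 there is no polynomial-time weak learner.*

*(a) The rate $\eta\in(0,1/2)$ is fixed, $N=k^3$ and $k\to\infty$.*

*(b) The rate $\eta\in(0,1/2)$ is fixed, $k\le(\ln N)^9$ and $N\to\infty$.*

*(c) The rate is $\eta=(\ln k)^C/k$, $N$ is quasi-polynomial in $k$, and $k\to\infty$. Here $C=5$ for the SQ statement, and $C$ is any constant above $4/(2\beta-1)$ under Assumption 1.*

Proposition 1 and part (c) show that the noise threshold for efficient weak learning is $1/k$ up to a polylogarithmic factor. In part (a), the SQ lower bound is $k^{\Omega\{\ln k/(\ln\ln k)^8\}}$.

The second case of (3) describes smaller noise rates. There $1-q\ge k\eta/(2\nu^4)$, and the proof of part (c) takes $\nu^4\le(\ln k)^C$. Up to the additive terms in the theorems, efficient methods must therefore amplify the noise by a factor of order $k/(\ln k)^C$.

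### 3.2. A fixed number of classes

A variant of the construction applies to fixed $k$ and has no logarithmic factor in the accuracy.

**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. Fix integers $k\ge2$ and $A\ge100$, and fix $\eta\in(0,1/2)$. For arbitrarily large $N$, no SQ algorithm of complexity at most $R=N^{c_0A/\ln A}$ guarantees accuracy*

$$\left(1+\frac{k\eta}{40A^3}\right)^{-1}+\frac1R$$

*on $\mathcal P(k,N,\eta)$.*

For example, consider an SQ algorithm of complexity $C(k)N^a$, where $C$ is any function and $a$ is a constant. For a sufficiently large fixed $k$, it cannot guarantee 1% accuracy under 1% noise.

### 3.3. Truncated loss versus weighted learning

Fix $\eta=0.01$ in Corollary 1(a). By Section 2.1, the global minimizer of the truncated hinge loss has accuracy close to 99% or better from a polynomial sample. Under Assumption 1, the worst-case accuracy of every polynomial-time method is at most $\{1+o(1)\}/k$.

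This covers the one-step method of [14], and its iterative method run for polynomially many steps. It also covers other weights, losses, kernels and tuning rules, provided that the total computation is polynomial. Under Assumption 1, the question in Section 1 thus has a negative answer in the worst case.

## 4. Construction of the hard distributions

### 4.1. Labels from a random stack

Fix an integer $1\le L<k$ and a number $\gamma>0$. Draw a height $H\in\{0,\dots,L\}$ with $\Pr(H=h)$ proportional to $\gamma^h$. Then draw a uniformly random sequence $(j_1,\dots,j_H)$ of distinct elements of $\{1,\dots,k-1\}$, which we call the *stack*.

Class $j_h$ has rank $\theta_{j_h}=h$, and classes outside the stack have rank 0. The label is the top class $Y=j_H$, with $Y=k$ if the stack is empty. Hence

$$\Pr(Y=k)=(1+\gamma+\dots+\gamma^L)^{-1}, \tag{4}$$

and the other labels are equally likely. Placing one specified class on top of a stack multiplies its probability by at most $\gamma/(k-L)$. This is the source of the factor $1/k$ in the noise rate.

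### 4.2. Covariates that hide the ranks

Fix $\sigma\ge1$, a real random variable $e$, and sets $J_0,\dots,J_L\subset\mathbb R/\mathbb Z$. Put

$$u=\frac1{8\sigma\nu},\qquad \omega_0=1+u,\qquad \omega_1=\dots=\omega_L=1.$$

For real $S$, define

$$\kappa_\theta(S)=\Pr(\omega_\theta S+e \bmod 1\in J_\theta).$$

Let $Z_\theta$ be the mean of $\kappa_\theta$ under $\mathcal N(0,\sigma^2\nu)$. Let $\Lambda$ satisfy $Z_\theta\ge1/\Lambda$ for all $\theta$.

Choose secrets $v=(\mathbf v_1,\dots,\mathbf v_{k-1})$ with $\mathbf v_j\in\{\pm1\}^\nu$. Given the stack, draw independent blocks $\mathbf a_1,\dots,\mathbf a_{k-1}\in\mathbb R^\nu$. The density of $\mathbf a_j$ with respect to $\mathcal N(0,I_\nu)$ is

$$\kappa_{\theta_j}(S_j)/Z_{\theta_j},\qquad S_j=\sigma\langle\mathbf a_j,\mathbf v_j\rangle. \tag{5}$$

Write $Q_v$ for the joint law of the blocks and the label. Write $Q_0$ for the law with the same label distribution under which the blocks are standard normal and independent of each other and of $Y$.

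The ranks will be read by a polynomial $F$ of degree at most $d$. We require sets $V_1,\dots,V_L$ and numbers $m,\Delta>0$ and $t_0\in[-2,2]$ such that the following conditions hold for all $S,S'\in[-2\sigma\nu,2\sigma\nu]$.

- **(C1)** If $S\in V_\theta$, then $\kappa_{\theta'}(S)=0$ for every $\theta'\in\{0,\dots,L\}\setminus\{\theta\}$.
- **(C2)** If $\theta\ge1$, $\kappa_\theta(S)>0$ and $S\notin V_\theta$, then $\kappa_0(S)=1$ and $|S|>m$.
- **(C3)** If $\kappa_0(S)>0$, then $F(S)\le t_0-\Delta$. If $S\in V_\theta$, then $F(S)\ge t_0+\Delta$. If also $S'\in V_{\theta'}$ with $\theta'<\theta$, then $F(S)\ge F(S')+\Delta$.

Thus a positive rank is either read correctly or produces a block that could also have come from rank 0.

Let $\Phi(\mathbf a)$ list the monomials of degrees $1,\dots,d$ in $\mathbf a/(2\sqrt\nu)$, each multiplied by the square root of its multinomial coefficient. If every block has norm at most $2\sqrt\nu$, set

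$$\mathbf X=(kd)^{-1/2}\{1,\Phi(\mathbf a_1),\dots,\Phi(\mathbf a_{k-1})\}.$$

Otherwise set $\mathbf X=\mathbf 0$. This map does not depend on $v$.

Finally, fix $M>0$. Let $\mathcal G_v$ be the event that every block has norm at most $2\sqrt\nu$ and at most $M$ of the $|S_j|$ exceed $m$. The hard distribution $P_v$ is the law of $(\mathbf X,Y)$ under $Q_v$ conditioned on $\mathcal G_v$.

## 5. Conclusion

With bounded label noise, the efficient robust learning available for two classes does not extend to many classes. For SQ algorithms, and for all algorithms under Assumption 1, even weak learning fails at a noise rate within a polylogarithmic factor of $1/k$.

Several questions are not settled here. The polylogarithmic gap remains, and the lower bounds are at most quasi-polynomial in $N$. Theorem 3 gives no error above $\eta$ when $k$ is small. The hard distributions also choose the wrong label as a function of the covariates, whereas the experiments in [14] use much milder contamination. Our results do not conflict with those experiments. They indicate that a guarantee for weighted learning with many classes needs assumptions beyond a relative margin and a small noise rate.

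## Appendix

### Appendix A. Proof of Proposition 1

Put $z_j=\langle B^*\mathbf X,\mathbf W_j\rangle$ and $c=c(\mathbf X)$. Since $\sum_jz_j=0$, condition (1) gives $kz_c\ge(k-1)/N$, so $z_c\ge1/(2N)$. Also $z_j\ge-(k-1)z_c$ for every $j$. Hence

$$\mathrm E(z_Y\mid\mathbf X)\ge(1-k\eta)z_c.$$

The matrix $G=\mathrm E(\mathbf W_Y\mathbf X^\top)$ therefore satisfies $\|G\|_F\ge\langle G,B^*\rangle\ge(1-k\eta)/(2N)$.

The prediction probabilities are nonnegative and sum to one. The accuracy is $(1+\langle\widehat B,G\rangle)/k$, and

$$\langle\widehat B,G\rangle\ge\|G\|_F-2\|\widehat G-G\|_F.$$

The first claim follows from $\mathrm E\|\widehat G-G\|_F\le n^{-1/2}$. For the second, query each entry of $G$ with tolerance $(1-k\eta)/(8N\sqrt{kp})$. □

### Appendix B. Properties of the construction

For $F(S)=\sum_ic_iS^i$, write $\|F\|_*=\sum_i|c_i|(2\sigma\nu)^i$.

**Lemma 1.** *Suppose (C1)–(C3) hold, $Q_v(\mathcal G_v)>0$, and $\xi=\gamma\Lambda M/(k-L)\le\eta$. Then $P_v\in\mathcal P(k,N,\eta)$ whenever*

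$$N\ge\max\left\{k\binom{\nu+d}{d},\ \frac{k\sqrt{kd}\,(\|F\|_*+2)}{\Delta}\right\}. \tag{6}$$

*Proof.* On $\mathcal G_v$ we have $|S_j|\le2\sigma\nu$ for all $j$. Call class $j$ *visible* if $S_j\in V_\theta$ for some $\theta$. By (C1), its rank is then $\theta$ almost surely, so visible classes have distinct ranks. Let $h^*$ be the largest visible rank and $c$ the class holding it. If no class is visible, put $h^*=0$ and $c=k$.

*Margin.* Give class $j<k$ the score $F(S_j)$, and give class $k$ the score $t_0$. A class $j<k$ that is not visible has $\kappa_0(S_j)>0$. This follows from (5) if its rank is 0, and from (C2) otherwise. By (C3), the score of $c$ exceeds all other scores by at least $\Delta$.

The degree-$i$ part $\Phi_i$ of $\Phi$ satisfies

$$\langle\Phi_i(\mathbf a),\Phi_i(\mathbf a')\rangle=\{\langle\mathbf a,\mathbf a'\rangle/(4\nu)\}^i.$$

Thus $\|\mathbf X\|\le1$, and $S_j^i$ is a linear function of $\Phi_i(\mathbf a_j)$ with coefficient norm $(2\sigma\nu)^i$. Each score is therefore $\langle\mathbf b_j,\mathbf X\rangle$ with $\|\mathbf b_j\|\le\sqrt{kd}\,(\|F\|_*+2)$.

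Put $B=\{(k-1)/k\}\sum_j\mathbf W_j\mathbf b_j^\top$. Then $\langle B\mathbf X,\mathbf W_c-\mathbf W_j\rangle=\langle\mathbf b_c-\mathbf b_j,\mathbf X\rangle$ and $\|B\|_F\le\sum_j\|\mathbf b_j\|$. Normalizing $B$ gives margin at least $1/N$. The dimension is at most $k\binom{\nu+d}{d}$.

*Noise.* On $\mathcal G_v$, the vector $\mathbf X$ determines the blocks. Since $\mathcal G_v$ depends only on the blocks, conditioning on it does not change the posterior distribution of the stack $\tau$. That posterior is proportional to

$$w(\tau)=\Pr(\tau)\prod_{j<k}\kappa_{\theta_j}(S_j)/Z_{\theta_j}.$$

By (C1), every stack of positive weight contains each visible class at its visible rank. Its height is therefore at least $h^*$, and its label is $c$ if the height equals $h^*$.

Suppose $w(\tau)>0$ and $\tau$ has height $h^*+i$ with $i\ge1$. Its top $i$ classes are not visible. By (C2), each of them has $|S_j|>m$ and $\kappa_0(S_j)=1$. Delete these classes to obtain a stack $\tau'$ of height $h^*$. For each deleted class, the likelihood factor is at most $\Lambda$ before deletion and at least 1 afterwards. Hence

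$$w(\tau)\le\{\gamma\Lambda/(k-L)\}^i\,w(\tau').$$

At most $M^i$ such stacks $\tau$ lead to a given $\tau'$. The posterior odds of $H>h^*$ are thus at most $\sum_{i\ge1}\xi^i=\xi/(1-\xi)$. It follows that $\Pr(Y\ne c\mid\mathbf X)\le\xi$. □

The next two lemmas are a correlation argument of the usual SQ type [2, 10]. We write $|J|$ for Lebesgue measure.

**Lemma 2.** *For every $\theta$, we have $|Z_\theta-|J_\theta||\le e^{-\nu}$. Let $\mathbf a\sim\mathcal N(0,I_\nu)$, let $\mathbf v$ be uniform on $\{\pm1\}^\nu$, and let $|\psi|\le1$. Then*

$$\mathrm E_{\mathbf v}\left|\mathrm E_{\mathbf a}\left[\psi(\mathbf a)\left\{\frac{\kappa_\theta(\sigma\langle\mathbf a,\mathbf v\rangle)}{Z_\theta}-1\right\}\right]\right|\le3\Lambda e^{-\nu/16}.$$

*Proof.* Put $\lambda=\omega_\theta\sigma\ge1$. The variable $\lambda\langle\mathbf a,\mathbf v\rangle \bmod 1$ has Fourier coefficients $\exp(-2\pi^2\lambda^2\nu h^2)$, $h\in\mathbb Z$. Its density is therefore uniformly within $e^{-\nu}$ of 1, which proves the first claim.

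Put $\chi_{\mathbf v}(\mathbf a)=\kappa_\theta(\sigma\langle\mathbf a,\mathbf v\rangle)-|J_\theta|$. This is a function of $\lambda\langle\mathbf a,\mathbf v\rangle \bmod 1$ that is bounded by 1 and has integral zero over the circle.

Suppose the Hamming distance between $\mathbf v$ and $\mathbf v'$ lies in $[\nu/4,3\nu/4]$. Then

$$\|h\mathbf v+h'\mathbf v'\|^2\ge\nu(h^2+h'^2)/2.$$

The joint density of $\lambda\langle\mathbf a,\mathbf v\rangle$ and $\lambda\langle\mathbf a,\mathbf v'\rangle$ modulo 1 thus differs from 1 by at most

$$\sum_{(h,h')\ne(0,0)}e^{-\pi^2\nu(h^2+h'^2)}\le e^{-\nu}.$$

Hence $|\mathrm E(\chi_{\mathbf v}\chi_{\mathbf v'})|\le e^{-\nu}$. By Hoeffding's inequality, two independent secrets violate the distance condition with probability at most $2e^{-\nu/8}$.

Let $\epsilon_{\mathbf v}$ be the sign of $\mathrm E(\psi\chi_{\mathbf v})$. The Cauchy–Schwarz inequality gives

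$$\mathrm E_{\mathbf v}|\mathrm E(\psi\chi_{\mathbf v})|\le\|\mathrm E_{\mathbf v}\epsilon_{\mathbf v}\chi_{\mathbf v}\|_{L^2}\le\{\mathrm E_{\mathbf v,\mathbf v'}|\mathrm E(\chi_{\mathbf v}\chi_{\mathbf v'})|\}^{1/2}\le2e^{-\nu/16}.$$

The result follows because $\kappa_\theta/Z_\theta-1=(\chi_{\mathbf v}+|J_\theta|-Z_\theta)/Z_\theta$. □

**Lemma 3.** *Let $\nu$ exceed a suitable absolute constant. Suppose $k\le e^{\nu/100}$, $\Lambda\le\nu^3$, and $Q_v(\mathcal G_v^c)\le e^{-\nu/2}$ for all $v$. Suppose every label has probability at most $q$ under $Q_0$. Then no SQ algorithm of complexity $R=e^{\nu/100}$ guarantees accuracy $q+1/R$ on the family $\{P_v\}$.*

*Proof.* Draw the secrets independently and uniformly, and fix a query $\psi$. Given the stack, let $\ell_j$ be the density (5), and use

$$\prod_j\ell_j-1=\sum_j(\ell_j-1)\prod_{i<j}\ell_i.$$

In the $j$th term, integrate $\psi\prod_{i<j}\ell_i$ over all blocks except $\mathbf a_j$. The resulting function is bounded by 1 and does not depend on $\mathbf v_j$, so Lemma 2 applies. Averaging over stacks and accounting for the conditioning on $\mathcal G_v$, we obtain

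$$\mathrm E_v|\mathrm E_{P_v}\psi-\mathrm E_{Q_0}\psi|\le3k\Lambda e^{-\nu/16}+2e^{-\nu/2}\le e^{-\nu/20}. \tag{7}$$

Fix the internal randomness of the algorithm and run it with exact answers from $Q_0$. This determines at most $R$ queries and an output $h$, none of which depends on $v$.

Under $P_v$, answer each query by its $Q_0$ expectation whenever that is a valid answer, and exactly otherwise. By (7), Markov's inequality and a union bound, the run differs from the run under $Q_0$ with probability at most $R^2e^{-\nu/20}=e^{-3\nu/100}$.

Under $Q_0$ the label is independent of $\mathbf X$, so $h$ has accuracy at most $q$. Apply (7) to $\psi(\mathbf x,y)=\Pr\{h(\mathbf x)=y\}$. The average accuracy of the algorithm is then at most

$$q+e^{-\nu/20}+e^{-3\nu/100}<q+1/R.$$

Averaging over the internal randomness completes the proof. □

We also use two elementary facts. The chi-squared Chernoff bound gives $\Pr(\chi^2_\nu>4\nu)\le(4e^{-3})^{\nu/2}$, so

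$$Q_v\left(\max_j\|\mathbf a_j\|>2\sqrt\nu\right)\le k\Lambda e^{-0.8\nu}. \tag{8}$$

For $0\le x\le x'\le1/4$,

$$\cos2\pi x-\cos2\pi x'=2\sin\{\pi(x+x')\}\sin\{\pi(x'-x)\}\ge8(x'-x)^2. \tag{9}$$

Below, $D(t)$ is the distance from $t$ to $\mathbb Z$. We write $C_d$ for the Taylor polynomial of the cosine through degree $d-1$, so that $|C_d(t)-\cos t|\le|t|^d/d!$.

### Appendix C. Proof of Theorem 1

Throughout, $\nu$ exceeds a sufficiently large absolute constant.

**Step 1: Parameters.** Take $L=\lceil\log_2k\rceil$, so that $L\le\min(\nu,k/2)$. There is $\gamma_*\in[1,2]$ with $\sum_{h=0}^L\gamma_*^h=k$. Put $\gamma=\gamma_*\eta/\eta_0$.

If $\eta\ge\nu^4/k$, then (4) shows that the label is uniform under $Q_0$. Otherwise class $k$ is the most likely label, with probability at most $1/(1+\gamma)\le q$.

Set

$$\sigma=\sqrt{\ln\nu},\qquad \delta=\frac{u}{14L},\qquad m=\left\lceil\sigma\sqrt{2\nu\ln(\nu^4/\eta_0)}\right\rceil.$$

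Since $\ln(\nu^4/\eta_0)\le\ln k\le\nu/100$, we have $u(m+1/2)\le1/4$. Let $e$ be centered normal with standard deviation $\nu^{-4}$, conditioned on $|e|\le\nu^{-3}$. Then $|e|\le\delta/2$. Define

$$J_0=\{t:D(t)\ge u(m+1/2)\},\qquad J_\theta=3(L-\theta)\delta+[\delta/2,3\delta/2]\quad(1\le\theta\le L).$$

By Lemma 2, $Z_0\ge1/3$ and $Z_\theta\ge\delta/2$. We may therefore take

$$\Lambda=2/\delta=224\sigma\nu L\le\nu^3/8.$$

**Step 2: Conditions (C1) and (C2).** For $\theta\ge1$, the function $\kappa_\theta$ vanishes unless $S \bmod 1$ lies in

$$I_\theta=3(L-\theta)\delta+[0,2\delta].$$

These intervals lie in $[0,(3L-1)\delta]$ and are separated by gaps of length $\delta$. Put

$$V_\theta=\{S:|S|\le m+1/4,\ S \bmod 1\in I_\theta\}.$$

Suppose $|S|\le2\sigma\nu$ and $S=i+x$, with $i\in\mathbb Z$ and $|x|\le3L\delta$. Then

$$(1+u)S+e\equiv ui+(1+u)x+e\pmod 1,\qquad |(1+u)x+e|<7L\delta=u/2.$$

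Since $|ui|\le1/4+u$, the distance of $(1+u)S+e$ from $\mathbb Z$ differs from $u|i|$ by less than $u/2$. Therefore

$$\kappa_0(S)=0\ \text{ if }|i|\le m,\qquad \kappa_0(S)=1\ \text{ if }|i|\ge m+1. \tag{10}$$

As $3L\delta<1/4$, the condition $|i|\le m$ is equivalent here to $|S|\le m+1/4$. Conditions (C1) and (C2) follow.

**Step 3: Condition (C3).** Put

$$d=2\lceil(2m+1)\ln(3/\delta^2)\rceil,\qquad r(S)=\left(\frac{S}{m+1/2}\right)^d,\qquad F(S)=C_d(2\pi S)-2r(S).$$

Since $d$ is even, $d\ge18(m+1/2)$ and $d!\ge d^d\exp(-d)$, we have $(2\pi S)^d/d!\le r(S)$. Hence

$$\cos2\pi S-3r(S)\le F(S)\le\cos2\pi S-r(S).$$

For $|S|\le m+1/4$ we have $r(S)\le\exp\{-d/(4m+2)\}\le\delta^2/3$. Thus $F$ is at most $\delta^2$ below the cosine on every $V_\theta$. For $|S|\ge m+1/2$ we have $F(S)\le0$.

Take $t_0=\cos(6\pi L\delta)+4\delta^2$ and $\Delta=3\delta^2$. By (9), $F\ge\cos(6\pi L\delta)+7\delta^2$ on every $V_\theta$. Also by (9), its values on $V_\theta$ exceed its values on $V_{\theta'}$ by at least $7\delta^2$ when $\theta>\theta'$.

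If $\kappa_0(S)>0$, then (10) shows that either $|S|\ge m+1/2$ or $D(S)>3L\delta$. In both cases $F(S)\le\cos(6\pi L\delta)$. This proves (C3).

**Step 4: The event $\mathcal G_v$.** Put $K=k\eta_0/\nu^4\ge1$ and $M=2\nu K$. A class of rank 0 has $|S_j|>m$ with probability at most

$$\frac{2}{Z_0}\exp\left(-\frac{m^2}{2\sigma^2\nu}\right)\le\frac{6\eta_0}{\nu^4}.$$

Given the stack, the number of such classes is binomial with mean at most $6K$. A binomial variable reaches a level $t$ of at least six times its mean with probability at most $2^{-t}$. So this number reaches $\nu K$ with probability at most $2^{-\nu}$.

At most $L\le\nu K$ classes have positive rank. Together with (8), this gives

$$Q_v(\mathcal G_v^c)\le2^{-\nu}+k\Lambda e^{-0.8\nu}\le e^{-\nu/2}. \tag{11}$$

**Step 5: Noise, dimension and margin.** Since $\gamma\eta_0\le2\eta$,

$$\frac{\gamma\Lambda M}{k-L}\le\frac{4\gamma\Lambda\eta_0}{\nu^3}\le\eta.$$

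Next, $\|F\|_*\le(\cosh2\pi+2)(2\sigma\nu)^d$ and $\binom{\nu+d}{d}\le(\nu+1)^d$. Also $\ln(1/\delta)=O(\ln\nu)$. The right side of (6) is therefore at most $k^2\exp\{O(d\ln\nu)\}$, where

$$d\ln\nu=O\left\{\sqrt{\nu\ln(\nu/\eta_0)}\,(\ln\nu)^{5/2}\right\}.$$

All implied constants are absolute, so the value of $N$ in (2) satisfies (6). Lemma 1 gives $P_v\in\mathcal P(k,N,\eta)$ for all $v$, and Lemma 3 completes the proof. □

### Appendix D. Proof of Theorem 2

Use the parameters of Appendix C. Conditioning the noise in Assumption 1 on $|e|\le\nu^{-3}$ changes each sample by at most $2\exp(-\nu^2/2)$ in total variation. This is negligible below, so we work with the conditioned noise.

**Step 1: Simulating a block.** Given a rank $\theta$, put $\lambda=\omega_\theta\sigma$. Let $\mu$ be the density on $[0,1)^\nu$ of $\lambda\mathbf a \bmod 1$, where $\mathbf a\sim\mathcal N(0,I_\nu)$. Its Fourier series and $\sigma^2=\ln\nu$ give

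$$\mu\le(1+3\nu^{-2\pi^2})^\nu\le2.$$

Process a challenge pair $(\mathbf t,b)$ as follows.

1. Retain it with probability $\mu(\mathbf t)/2$.
2. Draw $\mathbf a$ from $\mathcal N(0,I_\nu)$ conditioned on $\lambda\mathbf a\equiv\mathbf t\pmod1$. Its coordinates are independent discrete normal variables.
3. Output $\mathbf a$ if $b\in J_\theta$.

Repeat with new pairs until there is an output. After the first two operations, $\mathbf a$ is standard normal.

If the pairs are LWE samples with secret $\mathbf v$, then $b\equiv\lambda\langle\mathbf a,\mathbf v\rangle+e \pmod 1$, because $\mathbf v$ is an integer vector. The output then has exactly the density (5). If the pairs are uniform, then $b$ is independent of $\mathbf a$, and the output is standard normal for every $\theta$.

In either case a trial succeeds with probability at least $1/(2\Lambda)$. Stopping after $\lceil2\Lambda\nu\rceil$ trials causes failure with probability at most $e^{-\nu}$.

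**Step 2: A distinguisher.** Suppose an algorithm runs in time $N^A$ and guarantees accuracy $q+N^{-A}$. Consider the test that trains it, with this time limit enforced, and accepts if it correctly predicts one new label.

Under $Q_0$, the test accepts with probability at most $q$. Under every $Q_v$, by (11), it accepts with probability at least

$$q+N^{-A}-(N^A+1)e^{-\nu/2}\ge q+N^{-A}/2.$$

For $0\le j\le k-1$, define a hybrid experiment. Its first $j$ blocks follow (5) with independent uniform secrets, and its other blocks are standard normal. The secrets stay fixed across observations. Hybrid 0 is $Q_0$, and hybrid $k-1$ is $Q_v$ with random $v$.

Choose $j$ uniformly from $\{1,\dots,k-1\}$, and draw secrets for the blocks before $j$. Generate each observation by first drawing a stack. Draw the blocks before $j$ from (5), using Step 1 on self-generated LWE samples. Obtain block $j$ from the challenge pairs by Step 1, and draw the later blocks from the standard normal law.

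This produces hybrid $j$ from LWE pairs and hybrid $j-1$ from uniform pairs. By telescoping, the test distinguishes the two sources with advantage at least

$$\frac{N^{-A}}{2k}-N^{O(1)}e^{-\nu}.$$

Its running time is $N^{O(1)}$. Since $k\le N$ and $\ln N=o(\nu^\beta)$, this contradicts Assumption 1 for large $\nu$. □

### Appendix E. Proof of Corollary 1

In each case we choose $\nu$ so that the conditions of Theorem 1 hold and $q=1/k$. Let $N_\nu$ denote the value in (2). The SQ statement follows if $\ln N_\nu=o(\nu)$, and the conditional statement follows if $\ln N_\nu=o(\nu^\beta)$.

(a) Take $\nu=\lfloor(\ln k)^2/(\ln\ln k)^8\rfloor$. The exponent in (2) is $o(\ln k)$, so $k^2\le N_\nu\le k^3$. Also $\ln k=o(\nu^\beta)$ for every $\beta>1/2$. Finally, $\mathcal P(k,N_\nu,\eta)\subset\mathcal P(k,k^3,\eta)$.

(b) Take $k=\lceil\nu^4/\eta\rceil$. Then $\ln N_\nu=\nu^{1/2+o(1)}$, and $k\le(\ln N_\nu)^9$ for large $\nu$.

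(c) Take $\nu=\lfloor(\ln k)^{C/4}\rfloor$. Then $\eta\ge\nu^4/k$ and

$$\ln N_\nu\le(\ln k)^{(C+4)/8+o(1)}.$$

This is $o(\nu)$ when $C>4$, and it is $o(\nu^\beta)$ when $C>4/(2\beta-1)$. □

### Appendix F. Proof of Theorem 3

Here $k$, $A$ and $\eta$ are fixed, and $\nu$ is large in terms of them.

**Step 1: Parameters.** Take

$$L=1,\quad\sigma=1,\quad e=0,\quad m=\lceil\nu/A\rceil,\quad M=2A^2,\quad\gamma=\frac{k\eta}{40A^3}.$$

Since $\gamma\le k-1$, the largest label probability under $Q_0$ is $1/(1+\gamma)$. With $u=1/(8\nu)$, define

$$J_0=\{t:D(t)\ge u(2m+1/2)\},\qquad J_1=\bigcup_{l=-m}^{m}\frac{u}{1+u}\left[l-\frac14,\ l+\frac14\right].$$

Then $|J_0|\ge1/2$ and $|J_1|\ge1/(9A)$. By Lemma 2, we may take $\Lambda=10A$.

**Step 2: Conditions (C1)–(C3).** Both $\kappa_0$ and $\kappa_1$ are now indicator functions. Put

$$V_1=\{S:|S|\le2\nu,\ \kappa_1(S)=1,\ \kappa_0(S)=0\},$$

so that (C1) holds.

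Suppose $|S|\le2\nu$ and $\kappa_1(S)=1$. Write $S=i+u(l+z)/(1+u)$, with integers $i$ and $l$, $|l|\le m$ and $|z|\le1/4$. Since $u|i+l+z|<1/2$,

$$D\{(1+u)S\}=u|i+l+z|.$$

Thus $S\in V_1$ exactly when $|i+l|\le2m$. If $S\notin V_1$, then $|i|\ge m+1$, so $|S|>m$. This proves (C2). If $S\in V_1$, then $|S|\le3m+1$ and $D\{(1+u)S\}\le u(2m+1/4)$.

Take $d=100m$ and

$$F(S)=C_d\{2\pi(1+u)S\}-\{2\pi(1+u)S\}^d/d!.$$

Then $F(S)\le\cos\{2\pi(1+u)S\}$ everywhere. On $V_1$, the difference between the two sides is at most

$$2(29m)^d/d!\le2(0.8)^d\le u^2/4.$$

By (9),

$$\cos\{2\pi u(2m+1/4)\}-\cos\{2\pi u(2m+1/2)\}\ge u^2/2.$$

Hence (C3) holds with $\Delta=u^2/8$ and $t_0=\cos\{2\pi u(2m+1/2)\}+\Delta$.

**Step 3: The event $\mathcal G_v$.** Given the stack, the events $|S_j|>m$ are independent. Each has probability at most $20A\exp\{-\nu/(2A^2)\}$. A union bound over sets of $M+1$ classes, together with (8), gives

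$$Q_v(\mathcal G_v^c)\le(20Ak)^{M+1}\exp(-\nu)+10Ak\exp(-0.8\nu)\le\exp(-\nu/2).$$

**Step 4: Noise, dimension and margin.** We have

$$\frac{\gamma\Lambda M}{k-1}=\frac{k\eta}{2(k-1)}\le\eta.$$

Also $100\nu/A\le d\le200\nu/A$. Using $\sum_{i\le d}x^i/i!\le(3x/d)^d$ for $x\ge d$, we obtain

$$\binom{\nu+d}{d}\le\{3(1+\nu/d)\}^d\le A^d,\qquad \|F\|_*\le\sum_{i\le d}\frac{(16\nu)^i}{i!}\le A^d.$$

The remaining factors in (6) are polynomial in $\nu$. Thus (6) holds with $N=\exp\{201\nu(\ln A)/A\}$. With $c_0=1/20100$, we have $N^{c_0A/\ln A}=\exp(\nu/100)$. Lemmas 1 and 3 complete the proof. □

## References

[1] Adhikari R, Zeng S, Efficient and noise-tolerant PAC learning of multiclass linear classifiers, arXiv:2605.18662, 2026.

[2] Blum A, Furst M, Jackson J, Kearns M, Mansour Y, Rudich S, Weakly learning DNF and characterizing statistical query learning using Fourier analysis, In: ACM Symposium on Theory of Computing, 1994.

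[3] Bruna J, Regev O, Song MJ, Tang Y, Continuous LWE, In: ACM Symposium on Theory of Computing, 2021.

[4] Chandrasekaran G, Kontonis V, Stavropoulos K, Tian K, Learning noisy halfspaces with a margin: Massart is no harder than random, arXiv:2501.09851, 2025.

[5] Diakonikolas I, Gouleakis T, Tzamos C, Distribution-independent PAC learning of halfspaces with Massart noise, In: Advances in Neural Information Processing Systems, 2019.

[6] Diakonikolas I, Iakovidis G, Ma M, Polynomial-time robust multiclass linear classification under Gaussian marginals, arXiv:2605.21428, 2026.

[7] Diakonikolas I, Kane DM, Near-optimal statistical query hardness of learning halfspaces with Massart noise, In: Conference on Learning Theory, 2022.

[8] Diakonikolas I, Kane DM, Ma M, Robust learning of multi-index models under logconcave distributions via weak partial learners, arXiv:2610.41961, 2026.

[9] Diakonikolas I, Kane DM, Manurangsi P, Ren L, Cryptographic hardness of learning halfspaces with Massart noise, In: Advances in Neural Information Processing Systems, 2022.

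[10] Diakonikolas I, Kane DM, Stewart A, Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures, In: IEEE Symposium on Foundations of Computer Science, 2017.

[11] Diakonikolas I, Ma M, Ren L, Tzamos C, Statistical query hardness of multiclass linear classification with random classification noise, arXiv:2502.11413, 2025.

[12] Diakonikolas I, Zarifis N, A near-optimal algorithm for learning margin halfspaces with Massart noise, arXiv:2501.09691, 2025.

[13] Feldman V, Guzmán C, Vempala S, Statistical query algorithms for mean vector estimation and stochastic convex optimization, In: ACM-SIAM Symposium on Discrete Algorithms, 2017.

[14] Fu S, Zhang S, Liu Y, Adaptively weighted large-margin angle-based classifiers, J. Multivariate Anal. 166 (2018) 282–299.

[15] Gupte A, Vafa N, Vaikuntanathan V, Continuous LWE is as hard as LWE & applications to learning Gaussian mixtures, In: IEEE Symposium on Foundations of Computer Science, 2022.

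[16] Kearns M, Efficient noise-tolerant learning from statistical queries, J. ACM 45 (1998) 983–1006.

[17] Massart P, Nédélec É, Risk bounds for statistical learning, Ann. Statist. 34 (2006) 2326–2366.

[18] Micciancio D, On the hardness of learning with errors with binary secrets, Theory Comput. 14 (2018), article 13.

[19] Nasser R, Tiegel S, Optimal SQ lower bounds for learning halfspaces with Massart noise, In: Conference on Learning Theory, 2022.

[20] Regev O, On lattices, learning with errors, random linear codes, and cryptography, J. ACM 56 (2009), article 34.

[21] Tiegel S, Hardness of agnostically learning halfspaces from worst-case lattice problems, In: Conference on Learning Theory, 2023.

[22] van Rooyen B, Menon AK, Williamson RC, Learning with symmetric label noise: The importance of being unhinged, In: Advances in Neural Information Processing Systems, 2015.

[23] Wu Y, Liu Y, Robust truncated hinge loss support vector machines, J. Amer. Statist. Assoc. 102 (2007) 974–983.

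[24] Wu Y, Liu Y, Adaptively weighted large margin classifiers, J. Comput. Graph. Statist. 22 (2013) 416–432.

[25] Zhang C, Liu Y, Multicategory angle-based large-margin classification, Biometrika 101 (2014) 625–640.
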